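# Worst-Case Order of Recursive Interval Observers for Contracting Nonlinear Systems under Arbitrary Input-Independent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many coordinates an interval observer must frame in the worst case. We consider $n$-dimensional nonlinear continuous-time (CT) and discrete-time (DT) plants that have a point observer contracting in a Euclidean norm. The interval observers are *recursive*: they propagate their whole current box, as mixed-monotone embedding systems do. In DT, let $\lambda$ be the contraction factor and $\kappa=(1-\lambda^2)^{-1/2}$. A constant linear lifting to at most $9n^2\kappa^{n-1}\ln(13n\kappa)$ coordinates always yields a correct and stable observer. Our main result is that some plant needs more than $\kappa^{n-1}/2$ coordinates, for every gain and decomposition function. The coordinates may be arbitrary continuous functions of the state and may vary with time and past outputs, provided that they do not depend on the input. In CT, we prove exponential upper and lower bounds with different exponents. A weaker exponential lower bound persists when affine coordinates adapted to past inputs are also allowed.

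## I. Introduction

Monitoring and safe control require guaranteed bounds on unmeasured states. Interval observers provide them by propagating upper and lower *framers*. The framers must be correct, i.e., contain the state, and stable, i.e., approach each other.

For linear systems, a change of coordinates reconciles the two requirements. Mazenc and Bernard [2] used time-varying transformations. Zhu, Pati and Yong [3] showed that a constant, possibly non-square, transformation works for every detectable linear system. Their construction treats each pair of complex modes separately, so its size is linear in $n$ when the damping is bounded away from zero. They leave nonlinear systems to future work.

For nonlinear systems, Khajenejad, Shoaib and Yong [1] used mixed-monotone decompositions to obtain correctness for every gain. Stability remained conditional, and their CT example needed a specially chosen transformation. Later designs add gains and optimality criteria, but do not say when a suitable transformation exists [4]. Other remedies in estimation and reachability include nonlinear immersions [5], redundant coordinates [6], several linear frames at once [7] and frames that follow the dynamics [8]. This raises a basic question: can a convergent nonlinear point observer always be turned into an interval observer by such means, and with how many coordinates?

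We answer this question for point observers that contract in a Euclidean norm and for recursive interval observers. A lifting always exists (Theorem 1). However, its worst-case dimension is exponential in $n$ for all continuous input-independent coordinates (Theorem 2). In DT, the two bounds agree up to a factor $18n^2\ln(13n\kappa)$, so nonlinear and time-varying coordinates of this kind do not improve the exponent of constant linear ones. Adding input-adapted affine coordinates still leaves an exponential bound (Theorem 3). The lower bounds do not cover coordinates that are both nonlinear and adapted to the whole input history, nor zonotopes or unions of boxes.

The closest earlier results concern polytopes. Approximating a ball takes exponentially many facets [9], and polyhedral Lyapunov functions of stable inclusions exist [10] but can be arbitrarily complex [11]. These facts limit a fixed linear lifting with a common Lyapunov certificate. In Theorem 2, the enclosures may be nonconvex or disconnected, there is no derivative to linearize, and the conclusion is actual non-convergence. The main tools are an inequality for arbitrary continuous functions (Lemma 3) and a backward construction of finitely many states that the observer cannot discard.

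## II. Preliminaries

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $B(c,r)$ is a closed ball. Vector inequalities are componentwise. For $m\ge2$, $\sigma$ is the uniform probability measure on the sphere $\mathbb S^{m-1}$, on which distances are angles. A cap of radius $\alpha$ has measure
$$V(\alpha)=\int_0^\alpha\sin^{m-2}w\,dw\Big/\int_0^\pi\sin^{m-2}w\,dw .$$
Random rotations are Haar distributed on $SO(m)$, and $a_+=\max(a,0)$. We write $z_t^+$ for $\dot z_t$ in CT and for $z_{t+1}$ in DT.

**Definition 1 (Decomposition Functions and Embedding Systems)** [1]. A decomposition function for $z^+=G(z)$ is a map $G_d$ with $G_d(z,z)=G(z)$ that is nondecreasing in its first argument and nonincreasing in its second. In CT, $G_{d,i}$ need not be monotone in the $i$-th entry of its first argument. The embedding system is
$$\overline z^+=G_d(\overline z,\underline z),\qquad \underline z^+=G_d(\underline z,\overline z).$$
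All these maps may depend on time.

**Proposition 1 (State Framer Property)** [1], [12]. *In CT, let $G_d$ be uniformly Lipschitz in its two arguments, and measurable and locally bounded in time. In both CT and DT, a solution of $z^+=G(z)$ that lies in $[\underline z_t,\overline z_t]$ at some time does so at all later times.*

**Proposition 2 (Spherical Isoperimetry)** [13]. *Let $E,E'\subset\mathbb S^{m-1}$ be Borel sets at distance at least $d>0$. If $\sigma(E)\ge V(\alpha)$ and $\sigma(E')\ge V(\alpha')$ with $\alpha,\alpha'>0$, then $\alpha+\alpha'+d\le\pi$.*

**Proposition 3 (Cap Estimates).** *The following hold.*

*(i) $V(t\alpha)\ge t^{m-1}V(\alpha)$ for $t\in[0,1]$ and $\alpha\in[0,\pi]$.*

*(ii) $\dfrac{\sin^{m-1}\alpha}{\pi(m-1)}\le V(\alpha)\le\dfrac12\sin^{m-1}\alpha$ for $\alpha\in[0,\pi/2]$.*

*(iii) If $\theta\sim\sigma$, $\lambda\in(0,1)$ and $p=(m-1)\lambda^2/(1-\lambda^2)$, then*
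$$\mathbb E(\theta_1)_+^p\le 2^{-1/2}\lambda^p(1-\lambda^2)^{(m-1)/2}.$$

*Proof.* Part (i) follows from $\sin(tw)\ge t\sin w$ on $[0,\pi]$. For the lower bound in (ii), multiply the integrand in the numerator by $\cos w$ and bound the denominator by $\pi$. For the upper bound, substitute $\sin w=\sin\alpha\sin w'$ and use $\cos w'\le\cos w$.

For (iii), put $a=(m-1)/2$, $b=p/2$ and $\Phi(x)=\Gamma(x+\frac12)(e/x)^x$. The digamma function $\psi$ is concave, so $\psi(x+\frac12)\ge\int_x^{x+1}\psi=\ln x$. Hence $\Phi$ is nondecreasing, and its limit is $\sqrt{2\pi}$ by Stirling's formula. The beta integral gives
$$\mathbb E(\theta_1)_+^p=\frac{\Gamma(a+\frac12)\Gamma(b+\frac12)}{2\sqrt\pi\,\Gamma(a+b+\frac12)}=\frac{\Phi(a)\Phi(b)}{2\sqrt\pi\,\Phi(a+b)}\cdot\frac{a^ab^b}{(a+b)^{a+b}} .$$
The first factor is at most $2^{-1/2}$, and $b/(a+b)=\lambda^2$. ∎

## III. Problem Formulation

***System Assumptions.*** Consider the CT or DT plant
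$$\mathcal G:\quad x_t^+=f(x_t,u_t),\qquad y_t=h(x_t,u_t), \tag{1}$$
where $x_t\in\mathbb R^n$, $n\ge2$, $u_t\in\mathcal U$, and $f,h$ are continuous. CT inputs are piecewise continuous. Throughout, $\lambda\in(0,1)$ and $\kappa>1$ are related by $\kappa=(1-\lambda^2)^{-1/2}$.

**Assumption 1.** The maps $f,h$ and the signals $u,y$ are known. The state $x_0$ lies in a known interval $[\underline x_0,\overline x_0]$ with nonempty interior.

**Assumption 2 (Contracting Point Observer).** There is a known continuous map $g$ with $g(x,u,h(x,u))=f(x,u)$ such that, for all $x,x',u,y$, the difference $D=g(x,u,y)-g(x',u,y)$ satisfies

- in DT, $\|D\|\le\lambda\|x-x'\|$;
- in CT, $\langle D,x-x'\rangle\le-\gamma\|x-x'\|^2$ and $\|D\|\le\kappa\gamma\|x-x'\|$, for a constant $\gamma>0$.

The usual choice is $g=f+L(y-h)$. Contraction in any constant quadratic metric reduces to this case by a linear change of variables.

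**Definition 2 (Recursive Framer).** A *framer of order $N$* is a deterministic rule that uses the initial interval and the signals $u,y$ on $[0,t)$ to produce a continuous map $T_t:\mathbb R^n\to\mathbb R^N$ and vectors $\underline z_t\le\overline z_t$. Its *enclosure* is
$$\mathcal X_t=\{x:\underline z_t\le T_t(x)\le\overline z_t\}.$$
It is *recursive* if $[\underline x_0,\overline x_0]\subset\mathcal X_0$ and the following holds for all $t'<t$. Every solution of (1) on $[t',t]$ with the applied input that starts in $\mathcal X_{t'}$ and reproduces the measured output on $[t',t)$ ends in $\mathcal X_t$.

This formalizes correctness by construction. If $z=T_t(x)$ obeys an equation $z^+=G(t,z,u,y)$ along the solutions of (1), then by Proposition 1 its embedding systems are recursive, whichever output injection and decomposition function are used. In particular, this covers the observer of [1] after any change of coordinates.

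**Definition 3 (Types of Coordinates).** The $i$-th coordinate is *input-independent* if the function $T_{t,i}$ is determined by $t$, the initial interval and the past outputs. It is *affine* if $T_{t,i}$ is always affine in $x$, in which case its coefficients may depend on all past data. The bounds $\underline z_t,\overline z_t$ may always depend on all past data.

**Definition 4 (Interval Observer).** A recursive framer is an *interval observer* if, for every input and every $x_0\in[\underline x_0,\overline x_0]$, the diameter of $\{x\in\mathcal X_t:h(x,u_t)=y_t\}$ tends to zero.

No rate, uniformity or Lyapunov certificate is required.

**Problem 1.** Find the least $N^*(n,\kappa)$ such that every plant satisfying Assumptions 1 and 2 has an interval observer of order at most $N^*(n,\kappa)$ with input-independent coordinates. Decide whether adding affine coordinates can make the order polynomial in $n$.

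## IV. Order of Interval Observers

### A. Interval Observer Design

The upper bound combines a standard random covering with a two-argument version of McShane's extension formula [14].

**Lemma 1 (Linear Lifting).** *For $N=\lfloor9n^2\kappa^{n-1}\ln(13n\kappa)\rfloor$, there are $\mu\in(0,1)$ and $T\in\mathbb R^{N\times n}$ with unit rows $T_i$ such that $\lambda\|x\|\le\mu\|Tx\|_\infty$ for all $x$.*

*Proof.* Let $\varphi=\arccos\lambda$, so that $\varphi\ge\sin\varphi=1/\kappa$. By Proposition 3(i) with $m=n$, a maximal $\varphi/(2n)$-separated subset of $\mathbb S^{n-1}$ has at most $1/V(\varphi/(4n))\le(4\pi n\kappa)^{n-1}$ points. Moreover,
$$V\big((1-\tfrac1n)\varphi\big)\ge V(\varphi)/e\ge\kappa^{1-n}/(e\pi(n-1)).$$
Draw the rows independently from $\sigma$. The probability that some point of the separated set is farther than $(1-\frac1n)\varphi$ from every row is at most
$$(4\pi n\kappa)^{n-1}\exp\!\big(-N\kappa^{1-n}/(e\pi(n-1))\big)<1 .$$
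Thus, for some $T$, every direction is within $(1-\frac1{2n})\varphi$ of a row. Take $\mu=\lambda/\cos((1-\frac1{2n})\varphi)$. ∎

**Theorem 1 (Existence).** *Every CT or DT plant satisfying Assumptions 1 and 2 has an interval observer of order at most $9n^2\kappa^{n-1}\ln(13n\kappa)$. It is an embedding system in constant linear coordinates, and its width decays exponentially.*

*Proof.* We suppress the arguments $u_t,y_t$. In DT, let $\hat g=g$. In CT, let $\hat g(x)=x+\delta g(x)$ with $\delta=1/(\gamma\kappa^2)$. In both cases $\hat g$ is $\lambda$-Lipschitz, since $1-2\gamma\delta+\kappa^2\gamma^2\delta^2=\lambda^2$. With $T,\mu$ from Lemma 1, define
$$F_i(z,z')=\inf_{\xi\in\mathbb R^n}\Big[T_i\hat g(\xi)+\mu\max_j\max\{z_j-T_j\xi,\ T_j\xi-z'_j\}\Big].$$
Since $T_i(\hat g(x)-\hat g(\xi))\le\mu\|T(x-\xi)\|_\infty$, we have $F(Tx,Tx)=T\hat g(x)$. The bracket is nondecreasing in $z$, nonincreasing in $z'$, and $\mu$-Lipschitz in $(z,z')$ for $\|\cdot\|_\infty$. So $F$ is finite and has the same properties.

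Let $G_d=F$ in DT and $G_d(z,z')=(F(z,z')-z)/\delta$ in CT. Start its embedding system from a box containing $T[\underline x_0,\overline x_0]$. A solution of (1) that reproduces the output satisfies $x^+=g(x)$, so $z=Tx$ satisfies $z^+=G_d(z,z)$. By Proposition 1, the framer is recursive.

For $\varepsilon=\overline z-\underline z\ge0$, we have $\|F(\overline z,\underline z)-F(\underline z,\overline z)\|_\infty\le\mu\|\varepsilon\|_\infty$. Hence $\|\varepsilon_t\|_\infty\le\mu^t\|\varepsilon_0\|_\infty$ in DT. In CT, variation of constants and Grönwall's inequality give $\|\varepsilon_t\|_\infty\le e^{-(1-\mu)t/\delta}\|\varepsilon_0\|_\infty$. Finally, $\operatorname{diam}\mathcal X_t\le\|\varepsilon_t\|_\infty/\lambda$. ∎

This is an existence result, since evaluating $F$ requires a global minimization.

### B. A Hard Plant

Fix a smooth function $\chi$ with $\chi=0$ on $[0,1]$, $\chi=\frac14$ on $[2,\infty)$ and $0\le(r\chi(r))'\le1$. The map $\nu(\xi)=\chi(\|\xi\|)\xi$ is 1-Lipschitz, since its Jacobian is symmetric with eigenvalues $\chi$ and $(r\chi)'$ in $[0,1]$. Let $C$ be any matrix with $m=\dim\ker C\ge2$, and consider
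$$\mathcal G_\kappa:\quad x^+=M_1x+\rho M_2\,\nu\big((x-c)/\rho\big)+v,\qquad y=Cx. \tag{2}$$
The known input is $u=(M_1,M_2,\rho,c,v)$, where $\rho>0$, $c,v\in\mathbb R^n$, and

- in DT, $\|M_1\|+\|M_2\|\le\lambda$;
- in CT, $\|M_1\|+\|M_2\|\le\kappa$ and $\frac12(M_1+M_1^\top)\preceq-(1+\|M_2\|)I$.

This plant is smooth, has uniformly bounded state Jacobians as required in [1], and satisfies Assumption 2 with $g=f$ and $\gamma=1$.

Let the true $x_0$ be the midpoint of the initial interval. Identify $\mathcal V=x_0+\ker C$ isometrically with $\mathbb R^m$, with origin $x_0$. Translating or dilating the state only changes $\rho,c,v$ in the state equation. We may therefore assume that $\mathcal X_0\cap\mathcal V\supset B(0,4)$. Define
$$\bar\lambda=\lambda\ \text{ in DT},\qquad \bar\lambda=\exp\big(-\pi/\sqrt{\kappa^2-1}\big)\ \text{ in CT}.$$

**Lemma 2 (Transition Maps).** *For each family below there is a period $\Delta$ such that every member is the time-$\Delta$ map of (2) on $\mathcal V$, under an input that leaves $\mathcal V$ invariant. Here $c,c'\in\mathbb R^m$ and $R_1,R_2\in SO(m)$ are arbitrary.*

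*(i) The maps $c+\xi\mapsto c'+\bar\lambda R_1\xi$.*

*(ii) For each $a\in[a_0,2a_0]$, a map that sends $c+\xi$ to $c'+aR_1\xi$ if $\|\xi\|\le1$, and to $c'+aR_2\xi$ if $\|\xi\|\ge2$. The constant $a_0>0$ depends only on $\kappa$, and $a_0=\lambda/18$ in DT.*

*These inputs are uniformly bounded when $c,c'$ range over a bounded set.*

*Proof.* Extend rotations of $\ker C$ by the identity on its orthogonal complement, and their generators by zero.

In DT, take $\Delta=1$, $\rho=1$ and $v=c'-M_1c$. For (i), let $M_1=\lambda R_1$ and $M_2=0$. For (ii), let $M_1=aR_1$ and $M_2=4a(R_2-R_1)$, so that $\|M_1\|+\|M_2\|\le9a\le\lambda$.

In CT, write $R_j=e^{\Delta\Omega_j}$ with $\Omega_j$ skew-symmetric and $\|\Omega_j\|\le\pi/\Delta$. Move $c(t)$ linearly from $c$ to $c'$ and set $v=\dot c-M_1c(t)$. Then $\xi=x-c(t)$ obeys
$$\dot\xi=M_1\xi+\chi(\|\xi\|/\rho)M_2\xi .$$
For (i), take $\Delta=\pi/\sqrt{\kappa^2-1}$, $M_1=\Omega_1-I$, $M_2=0$ and $\rho=1$. Then $\|M_1\|^2=1+\|\Omega_1\|^2\le\kappa^2$.

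For (ii), take $\Delta=20\pi/(\kappa-1)$ and $\eta_0=(1+\kappa)/2$. For $\eta\in[\eta_0,\eta_0+(\ln2)/\Delta]$, let
$$M_1=\Omega_1-\eta I,\qquad M_2=4(\Omega_2-\Omega_1),\qquad\rho(t)=e^{-\eta t},$$
with $t$ counted from the start of the period. These inputs are admissible, because $\eta_0-1=\kappa-\eta_0=10\pi/\Delta$ and $\|M_2\|\le8\pi/\Delta$. The ratio $\|\xi\|/\rho$ is constant along solutions. This gives (ii) with $a=e^{-\eta\Delta}$ and $2a_0=e^{-\eta_0\Delta}$. ∎

Under these inputs, all solutions in $\mathcal V$ have the same constant output. Input-independent coordinates are therefore fixed in advance for all times. Given a recursive framer, let $S_k=\mathcal X_{k\Delta}\cap\mathcal V$, and let $\mathcal T_k$ be the family of $2N$ functions $\pm T_{k\Delta,i}$ restricted to $\mathcal V$. The sets $S_k$ are closed and have two properties:

**(P1)** The transition map of the $k$-th period sends $S_k$ into $S_{k+1}$.

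**(P2)** If $x\in\mathcal V$, and for every $\tau\in\mathcal T_k$ some $q_\tau\in S_k$ satisfies $\tau(q_\tau)\ge\tau(x)$, then $x\in S_k$.

We call the points $q_\tau$ *witnesses* for $x$.

### C. Input-Independent Coordinates

For a continuous function $\tau:\mathbb R^m\to\mathbb R$, the distance from $c$ to the nearest possible witness for $x$ is
$$d_\tau(c,x)=\min\{\|q-c\|:\tau(q)\ge\tau(x)\}\le\|x-c\|.$$
This function is lower semicontinuous, hence Borel. For $\tau(x)=x_1$, we have $d_\tau(c,c+r\theta)=r(\theta_1)_+$. The next lemma shows that, seen from a random center, no continuous function pushes its witnesses much farther away than a linear one does.

**Lemma 3 (Witness Distance).** *Let $\tau$ be continuous and $0<r\le\Lambda/(3m)$. Let $c$ be uniform on $B(0,\Lambda)$, and let $\theta\sim\sigma$ be independent of $c$. Then, for all $s>0$,*
$$\mathbb P\{d_\tau(c,c+r\theta)>s\}\le\tfrac54\,\mathbb P\{r\theta_1>s\}. \tag{3}$$
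*Consequently, $\mathbb E\,d_\tau(c,c+r\theta)^p\le\frac54r^p\,\mathbb E(\theta_1)_+^p$ for all $p>0$.*

*Proof.* The left side of (3) vanishes for $s\ge r$. Let $s<r$ and $\varphi=\arccos(s/r)$. For $o\in\mathbb R^m$, put
$$\Theta_o=\{\theta\in\mathbb S^{m-1}:d_\tau(o-\tfrac r2\theta,\ o+\tfrac r2\theta)>s\}.$$
Take $\theta,\theta'\in\Theta_o$, named so that $\tau(o+\frac r2\theta')\ge\tau(o+\frac r2\theta)$. The point $o+\frac r2\theta'$ is then admissible in the minimum that defines $d_\tau(o-\frac r2\theta,o+\frac r2\theta)$. Therefore $\frac r2\|\theta+\theta'\|>s$, so the angle between $\theta$ and $\theta'$ is less than $2\varphi$.

It follows that $\Theta_o$ and $-\Theta_o$ are at distance at least $\pi-2\varphi>0$. Proposition 2 gives $\sigma(\Theta_o)\le V(\varphi)=\mathbb P\{r\theta_1>s\}$.

Substituting $o=c+\frac r2\theta$ for each $\theta$ bounds the left side of (3) by
$$\frac1{\operatorname{vol}B(0,\Lambda)}\int_{B(0,\Lambda+r/2)}\sigma(\Theta_o)\,do\le\Big(1+\frac1{6m}\Big)^mV(\varphi)\le\tfrac54V(\varphi).$$
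Integrating (3) against $ps^{p-1}ds$ gives the moment bound. ∎

The comparison of two crossed pairs above is the device behind the standard examples in order dimension theory [15]. We can now prove the main result.

**Theorem 2 (Lower Bound for Input-Independent Coordinates).** *Every interval observer for $\mathcal G_\kappa$ with input-independent coordinates has order*
$$N>\tfrac12(1-\bar\lambda^2)^{-(m-1)/2}. \tag{4}$$
*If a recursive framer with such coordinates violates (4), then under some bounded input with $M_2=0$, the set $\mathcal X_t\cap\mathcal V$ contains a fixed ball of $\mathcal V$ at arbitrarily large times.*

*Proof.* Suppose that (4) fails, and use the maps of Lemma 2(i). Put $p=(m-1)\bar\lambda^2/(1-\bar\lambda^2)$. By Proposition 3(iii),
$$2N\cdot\tfrac54\,\bar\lambda^{-p}\,\mathbb E(\theta_1)_+^p\le\frac5{4\sqrt2}<0.9. \tag{5}$$
Let $\Lambda=3m(2N)^{1/p}/\bar\lambda$, and choose an integer $J$ with $2N(0.9)^{J-1}\le\bar\lambda^p$. Assuming only that $B(0,1)\subset S_0$, we construct $J$ periods of input after which $B(0,1)\subset S_J$. Repeating the construction from each multiple of $J$ then proves the theorem.

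We define centers $c_k\in B(0,\Lambda)$ and families $Q_k$ of $2N$ points, backward for $k=J,\dots,1$, and track
$$W_k=\sum_{q\in Q_k}\|q-c_k\|^p .$$

*Final time.* Let $c_J=0$, and let $Q_J$ consist of one maximizer over $B(0,1)$ of each $\tau\in\mathcal T_J$. Then $W_J\le2N$. By (P2), $Q_J\subset S_J$ implies $B(0,1)\subset S_J$.

*Backward step.* Suppose that $c_{k+1}$ and $Q_{k+1}$ are given, with $W_{k+1}\le2N$. Draw $c$ uniformly from $B(0,\Lambda)$ and an independent random rotation $R$. For $q\in Q_{k+1}$, set
$$x_q=c+\bar\lambda^{-1}R^{-1}(q-c_{k+1}).$$
The vector $x_q-c$ has fixed length at most $\Lambda/(3m)$. Unless it is zero, its direction is uniform and independent of $c$. Lemma 3 and (5) give
$$\mathbb E\sum_{\tau\in\mathcal T_k}\sum_{q\in Q_{k+1}}d_\tau(c,x_q)^p\le0.9\,W_{k+1}.$$
Fix a realization $(c_k,R_k)$ for which the double sum is at most $0.9W_{k+1}$. For each $\tau\in\mathcal T_k$, let $q_\tau$ be a point nearest to $c_k$ subject to
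$$\tau(q_\tau)\ge\max_{q\in Q_{k+1}}\tau(x_q),$$
and let $Q_k$ be the family of these points. Each $\|q_\tau-c_k\|^p$ is a term of the inner sum for $\tau$, so $W_k\le0.9W_{k+1}$.

In the $k$-th period, apply the map $x\mapsto c_{k+1}+\bar\lambda R_k(x-c_k)$. If $Q_k\subset S_k$, then every $x_q$ lies in $S_k$ by (P2). The map sends $x_q$ to $q$, so $Q_{k+1}\subset S_{k+1}$ by (P1).

*Initial time.* We arrive at $W_1\le\bar\lambda^p$, so $Q_1\subset B(c_1,\bar\lambda)$. In the period $k=0$, apply $x\mapsto c_1+\bar\lambda x$. By (P1), $Q_1\subset S_1$. The implications above now give $B(0,1)\subset S_J$. All centers lie in $B(0,\Lambda)$, so the input is bounded. ∎

Taking $C=0$ and using Theorem 1 solves the first part of Problem 1 in DT, up to a polynomial factor.

**Corollary 1 (Worst-Case Order).** *In DT, for all $n\ge2$ and $\kappa>1$,*
$$\tfrac12\kappa^{n-1}<N^*(n,\kappa)\le9n^2\kappa^{n-1}\ln(13n\kappa).$$
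*In particular, $N^*(n,\kappa)^{1/n}\to\kappa$ as $n\to\infty$. In CT, the same upper bound holds, and*
$$N^*(n,\kappa)>\tfrac12\big(1-e^{-2\pi/\sqrt{\kappa^2-1}}\big)^{-(n-1)/2}.$$

For example, a DT plant with 20 states and contraction factor $0.9$ can require more than three million coordinates.

**Remark 1 (Finite Input Memory).** In DT, suppose that $T_t$ may also depend on $u_{t-1},\dots,u_{t-j}$. Use periods of length $j+1$ whose last $j$ steps apply the fixed map $x\mapsto\lambda x$. The coordinates at the sampling times are again fixed in advance, so (4) holds with $\bar\lambda=\lambda^{j+1}$. Any fixed input memory thus leaves the order exponential.

### D. Adding Adaptive Affine Coordinates

The inputs in Theorem 2 could be countered by a frame that rotates with them. We now use the nonlinear term of (2) to exclude this. The next lemma is a variant of the two-rotation principle of convex geometry [16], [17].

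**Lemma 4 (Two Rotations).** *Let $\Sigma_1,\Sigma_2\subset\mathbb S^{m-1}$ be closed sets of measure at least $\frac12$. There is $R\in SO(m)$ such that every unit vector $w$ satisfies $\langle w,\theta\rangle\ge\frac16$ for some $\theta\in\Sigma_1\cup R\Sigma_2$.*

*Proof.* Let $\alpha=\pi/18$, and let $E_j$ be the set of points at distance at least $\pi/2-\alpha$ from $\Sigma_j$. By Proposition 2, the $t$-neighborhood of $E_j$ has measure at most $V(\alpha+t)$ for $t\le2\alpha$. A maximal $2\alpha$-separated subset of $E_1$ therefore has at most $V(2\alpha)/V(\alpha)\le2^{m-1}$ points.

If $E_1$ meets $RE_2$, one of these points is within $2\alpha$ of $RE_2$. For random $R$, this has probability at most $2^{m-1}V(\pi/6)\le\frac12$. Choose $R$ with $E_1\cap RE_2=\emptyset$, and note that $\sin\alpha>\frac16$. ∎

**Theorem 3 (Lower Bound with Adaptive Affine Coordinates).** *In CT and DT, every interval observer for $\mathcal G_\kappa$ in which each coordinate is input-independent or affine has order*
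$$N>\tfrac12\exp\big((a_0/96)^2(m-1)\big),$$
*where $a_0>0$ is the constant of Lemma 2.*

*Proof.* Put $s=a_0/12$ and $\zeta=(m-1)s^2/32$. Suppose that $1\le N\le\frac12e^{\zeta/2}$, which forces $\zeta>1$. Proposition 3(ii) gives $\mathbb P\{\theta_1>b\}\le\frac12e^{-(m-1)b^2/2}$ for $b>0$. Hence
$$I:=\int_0^4\mathbb P\{r\theta_1>s\}\frac{dr}r\le\frac14\int_\zeta^\infty e^{-w}\frac{dw}w\le\frac{e^{-\zeta}}4\le\frac1{16N^2}. \tag{6}$$
Using Lemma 2(ii), we construct the input forward in time, together with centers $c_k\in S_k\cap B(0,12m)$, so that
$$\int_0^4\beta_k(r)\frac{dr}r\le\frac1{4N},\quad\text{where }\ \beta_k(r)=\sigma\{\theta:c_k+r\theta\notin S_k\}. \tag{7}$$
This holds for $k=0$ with $c_0=0$. Suppose that it holds for $k$. The set $S_k$ is already determined by the past input.

*Step 1: the next center.* Let $\mathcal T'\subset\mathcal T_{k+1}$ consist of the input-independent functions. By Lemma 3 and Fubini's theorem, some $c'\in B(0,12m)$ satisfies
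$$\sum_{\tau\in\mathcal T'}\int_0^4\sigma\{\theta:d_\tau(c',c'+r\theta)>s\}\frac{dr}r\le\tfrac54|\mathcal T'|\,I. \tag{8}$$
Set $c_{k+1}=c'$. For $\tau\in\mathcal T'$, let $q_\tau$ maximize $\tau$ over $B(c',s)$.

*Step 2: reaching the witnesses.* Draw a random rotation $R_1$ and an independent $a\in[a_0,2a_0]$ with $\ln a$ uniform. The vector $\xi_\tau=a^{-1}R_1^{-1}(q_\tau-c')$ has length at most $\frac1{12}$. Unless it is zero, its direction is uniform, and its log-length is independent and uniform on an interval of length $\ln2$. By (7),
$$\mathbb P\{c_k+\xi_\tau\notin S_k\}\le\frac1{4N\ln2}<\frac1{2N}.$$
Fix $R_1$ and $a$ such that $c_k+\xi_\tau\in S_k$ for all $\tau\in\mathcal T'$.

*Step 3: filling the convex hull.* Since $\frac1{4N}<\frac12\ln2$, (7) yields radii $r_1\in[\frac12,1]$ and $r_2\in[2,4]$ with $\beta_k(r_j)\le\frac12$. Let $\Sigma_j=\{\theta:c_k+r_j\theta\in S_k\}$, and let $R_2$ be given by Lemma 4 for $R_1\Sigma_1$ and $\Sigma_2$.

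Apply the map of Lemma 2(ii) with data $c_k,c',a,R_1,R_2$. By (P1), $S_{k+1}$ contains every $q_\tau$ and both sets $c'+ar_jR_j\Sigma_j$. The convex hull of these two sets contains $B(c',s)$, since $ar_j/6\ge s$.

*Step 4: closing the induction.* Every input-independent constraint at time $(k+1)\Delta$ holds on $B(c',s)$, because it holds at $q_\tau$. Every affine constraint holds there by convexity, however it was chosen. Thus $B(c',s)\subset S_{k+1}$.

By (P2), $x\notin S_{k+1}$ now implies $d_\tau(c',x)>s$ for some $\tau\in\mathcal T_{k+1}$. For affine $\tau$, the integral in (8) is at most $I$. Therefore, by (6) and (8),
$$\int_0^4\beta_{k+1}(r)\frac{dr}r\le\tfrac52NI\le\frac1{4N}.$$
This completes the induction. Every $S_k$ contains a ball of radius $s$, so the framer is not an interval observer. ∎

**Remark 2 (Scope).** Some restriction on the coordinates is necessary. Let $\hat x^+=g(\hat x,u,y)$, and let $B(\hat x_0,r_0)$ contain the initial interval. The single coordinate $\|x-\hat x_t\|$, bounded by $\lambda^tr_0$ in DT or $e^{-\gamma t}r_0$ in CT, satisfies Definition 4. This familiar error ball is both nonlinear and input-dependent. Theorem 3 shows that an interval observer of subexponential order for $\mathcal G_\kappa$ must have a coordinate with both properties.

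## V. Illustrative Examples

### A. CT System Example

Consider a damped vector in a rotating frame, with no measurement:
$$\dot x=-x+\omega_t\times x+v_t,\qquad x\in\mathbb R^3,\quad\|\omega_t\|\le\bar\omega .$$
The inputs $\omega_t$ and $v_t$ are known, and the distance between any two solutions decays as $e^{-t}$. These inputs include all those used in Theorem 2 for $m=3$ and $\kappa^2=1+\bar\omega^2$. Input-independent coordinates therefore require
$$N>\tfrac12\big(1-e^{-2\pi/\bar\omega}\big)^{-1}\ge\bar\omega/(4\pi).$$
In particular, no finite number of them works for all bounded $\omega_t$. In contrast, order three suffices if $\omega$ is a constant fixed at design time [2], or if the frame may follow the input.

### B. DT System Example

If all coordinates are affine, the obstruction already occurs without inputs. Consider
$$x_{t+1}=Ax_t+\tfrac14\sin x_t,\qquad y_t=Cx_t\in\mathbb R^l, \tag{9}$$
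where the sine acts componentwise, $\|A\|\le\frac12$, $l<n$, and the initial interval is $[-\sqrt n,\sqrt n]^n$. Every matrix in the Jacobian interval $[A-\frac14I,A+\frac14I]$ has norm at most $\frac34$. Define
$$K=\min_{\|w\|=1,\ \xi\in\mathbb R^l}\big(\|w\|_1+\|A^\top w-C^\top\xi\|_1\big),\qquad s=K/24 .$$

**Proposition 4.** *If $K\ge72+36\sqrt l$, every interval observer for (9) with affine coordinates has order $N>\frac14e^{s^2/20}$.*

*Proof.* Suppose that $N\le\frac14e^{s^2/20}$, and let $x_0=0$, so that $y\equiv0$. We show by induction that
$$\mathcal X_t\supset B(0,s)\cup[-\tfrac18,\tfrac18]^n,$$
which contradicts Definition 4. This holds at $t=0$, since $K\le1+\sqrt n/2$. Assume it at time $t$, and let $H$ be the support function of $f(\mathcal X_t\cap\ker C)$, where $f$ is the map in (9). Fix a unit vector $w$, and choose signs $d_i$ with $d_iw_i=|w_i|$.

Let $X$ have independent entries, equal to $d_i\pi/2$ with probability $\frac34$ and to $-3d_i\pi/2$ otherwise. They have mean zero and variance below 9, and $\sin X=d$. Let $Y$ be the orthogonal projection of $X$ onto $\ker C$. Each of the $2N$ half-spaces defining $\mathcal X_t$ contains $B(0,s)$. By Hoeffding's inequality [18], it excludes $Y$ with probability at most $e^{-s^2/(2\pi^2)}$. Hence $\mathbb P\{Y\in\mathcal X_t\}\ge\frac12$. Moreover,
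$$\langle w,f(Y)\rangle\ge\tfrac14\|w\|_1-Z,\qquad Z=|\langle A^\top w,Y\rangle|+\tfrac14\|X-Y\|,$$
and $\mathbb EZ\le\frac32+\frac34\sqrt l\le s/2$. Some outcome thus has $Y\in\mathcal X_t$ and $Z\le s$, which gives
$$H(w)\ge\tfrac14\|w\|_1-s. \tag{10}$$

By linear programming duality, the maximum of $\langle A^\top w,x\rangle$ over $[-\frac18,\frac18]^n\cap\ker C$ is $\frac18\min_\xi\|A^\top w-C^\top\xi\|_1\ge\frac18(K-\|w\|_1)$. On this cube, the sine term contributes at least $-\frac1{32}\|w\|_1$. So
$$H(w)\ge3s-\tfrac14\|w\|_1. \tag{11}$$
Adding (10) and (11) gives $H(w)\ge s$. Adding this to (10) gives $H(w)\ge\frac18\|w\|_1$. Since $\mathcal X_{t+1}$ is closed, convex and contains $f(\mathcal X_t\cap\ker C)$, it contains the ball and the cube. ∎

The hypothesis is typical, by the standard argument for Kashin splittings [16]. Fix $C$, and let $A=U/2$ with $U$ a random rotation of $\mathbb R^n$. Put $j=\lceil\eta n\rceil$ for a small constant $\eta>0$, and suppose that $l\le10^{-6}j$.

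Deleting the $j$ entries of largest magnitude from a vector $z$ leaves Euclidean norm at most $\|z\|_1/\sqrt j$. Hence, if $K<\sqrt j/20$, some unit vector $w$ is within $0.1$ of a $j$-dimensional coordinate subspace $E$, while $U^\top w$ is within $0.1$ of $E'+\operatorname{im}C^\top$ for another such subspace $E'$. The compression of $U^\top$ between these two subspaces then has norm at least $0.8$. So some pair $w',w''$ from fixed $\frac14$-nets of their unit spheres satisfies $\langle w'',U^\top w'\rangle\ge0.4$. By Proposition 3(ii) and a union bound, this has probability at most
$$\binom nj^2\,9^{3j}\,(0.84)^{(n-1)/2},$$
which tends to zero for small $\eta$.

Thus, with probability tending to one, $K\ge\sqrt j/20\ge72+36\sqrt l$, and (9) needs $e^{\Omega(n)}$ affine coordinates. This holds although the observer knows the plant exactly and may choose new coordinates at every step.

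## VI. Conclusion

Every plant with a Euclidean contracting point observer has a correct and stable mixed-monotone interval observer after a linear lifting. For recursive observers with continuous input-independent coordinates, the worst-case order in DT is $(1-\lambda^2)^{-n/2}$ up to factors polynomial in $n$, for each fixed $\lambda$. The order remains exponential in CT, and when adaptive affine coordinates are added. Better gains or tighter decomposition functions cannot remove this cost.

The exact exponent remains open in CT, where our lower bound reaches about half of the upper exponent for large $\kappa$. It is also open in the setting of Theorem 3, whose constants we have not optimized.
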